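# Beyond MAP estimation for inverse problems: near-optimal restoration in polylogarithmically many denoiser calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence results for annealed denoiser-based algorithms identify the limit of the iterates. They do not say how good this limit is, nor why annealing helps. We prove guarantees on the reconstruction itself. For every log-concave prior and every linear degradation, an annealed and renoised scheme returns an image whose joint law with the measurement is within relative Wasserstein distance $\eta$ of the true one. The number of denoiser calls is polynomial in $1/\eta$ and in the *logarithm* of the dimension. It involves no condition number and no smoothness constant, and it stays bounded as the measurement noise vanishes. A weighted average of $n$ runs matches the mean squared error of every reconstruction map with a prescribed Lipschitz constant, up to a factor $1+5/n$ and a small additive term. Both results hold for learned non-expansive denoisers with small excess training loss. We also show that annealing is necessary with such denoisers, and that the MAP estimator can be worse than the constant estimator by a factor proportional to the dimension.

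## 1 Introduction

Consider an unknown image $X\in\mathbb R^d$ with prior $p$, observed through
$$y=AX+\sqrt\tau\,\varepsilon\in\mathbb R^m,\qquad \varepsilon\sim\mathcal N(0,\mathrm{Id}).$$
Plug-and-Play (PnP) methods estimate $X$ while accessing $p$ only through Gaussian denoisers $D_\sigma$ (Venkatakrishnan et al., 2013). The most successful ones lower $\sigma$ along the iterations and add noise to the input of the denoiser (Zhu et al., 2023; Martin et al., 2025).

Lagier et al. (2026) introduced such a scheme, GAMMA. They proved that it converges to a Maximum a Posteriori (MAP) estimate when $p$ is log-concave and $\log p$ has a bounded third derivative. Their result has no rate, and reconstruction quality is assessed by experiments. Hurault (2026) proved stationarity for a large family of annealed schemes, and pointed out that the same guarantee holds without annealing.

This leaves open whether denoisers can provably compete, at a small cost, with a method trained for the specific operator $A$. The difficulty is already present for log-concave priors. Their variance may be spread over many scales, their support may be degenerate, and $A$ may mix the scales arbitrarily.

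This paper makes three contributions.

- We introduce Annealed Noise Transfer (ANT). It reproduces the joint law of $(X,y)$ to relative accuracy $\eta$ with $\mathrm{poly}(1/\eta,\log(m+d))$ denoiser calls, uniformly over log-concave priors and linear operators (Theorem 2).
- We show that an average of a few runs competes with every stable reconstruction map, including one designed with full knowledge of $p$ and $A$ (Theorem 4).
- We prove that convergence to the MAP cannot give such guarantees. With inexact denoisers, neither annealing nor the restriction to stable competitors can be removed (Section 5).

## 2 Proposed algorithm: Annealed Noise Transfer (ANT)

### 2.1 Problem & Background

We write $|\cdot|$ for the Euclidean norm and $\|U\|=(\mathbb E|U|^2)^{1/2}$ for a random vector $U$. The letters $\xi,\zeta,g$ denote standard Gaussian vectors. The ideal denoiser is
$$\mathrm{MMSE}_\sigma(z)=\mathbb E[X\mid X+\sigma\xi=z].$$

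We judge an estimator $\hat X$ by two criteria. The first is the *joint perceptual index* of Ohayon et al. (2024),
$$W_2\big(\mathrm{law}(\hat X,y),\ \mathrm{law}(X,y)\big).$$
It measures realism and consistency with the data together, and it vanishes exactly for posterior samplers. The second is the mean squared error, which we compare with
$$\mathcal R_\Gamma=\inf\big\{\|\Phi(y)-X\|^2:\ \Phi:\mathbb R^m\to\mathbb R^d\text{ is }\Gamma\text{-Lipschitz}\big\}.$$

We assume that the mean image is known and has been subtracted, and that a bound $R$ on the size of $X$ is available (see H1 below). Cost is counted in denoiser calls. Linear algebra involving $A$ is not counted.

### 2.2 Method formulation

The method has one parameter $\lambda\in\{\frac12,\frac13,\dots\}$. We set
$$\alpha=\lambda^2,\qquad N=\lambda^{-4},\qquad J_\lambda=1+\log\frac{m+d}{\lambda^4},\qquad \tau_{\min}=\frac{\lambda^2R^2}{m+d}.$$
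The inner loop turns a denoiser for $X$ into a denoiser for a linear image $BX$.

> **Renoised averaging $G^B_\sigma(v)$.** Let $B$ have $d$ columns and $\|B\|_{\rm op}\le1$, and put $C=(\mathrm{Id}-B^\top B)^{1/2}$. Starting from $x_0=0$, with independent $\zeta_0,g_0,g_1,\dots$, iterate
> $$\begin{aligned}z_i&=x_i-B^\top(Bx_i-v)+\sigma C\zeta_i,\\ x_{i+1}&=(1-\alpha)x_i+\alpha D_\sigma(z_i),\\ \zeta_{i+1}&=(1-\alpha)\zeta_i+\sqrt{2\alpha-\alpha^2}\,g_i .\end{aligned}$$
> Return $G_\sigma^B(v)=\frac1N\sum_{i<N}BD_\sigma(z_i)$.

We use it with $B=A$ and with
$$B=A_\lambda:=\begin{pmatrix}A\\ \sqrt\lambda\,\mathrm{Id}\end{pmatrix}.$$
For $B=A_\lambda$ and $v=(y',\sqrt\lambda u)$, the first line is a renoised gradient step on $\frac12|Ax-y'|^2+\frac\lambda2|x-u|^2$. This is the regularized data-fidelity term of GAMMA.

> **Annealed Noise Transfer (ANT).**
>
> 1. If $\tau<\tau_{\min}$, add Gaussian noise to $y$ so that $\tau=\tau_{\min}$.
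> 2. Let $\sigma_k^2=\tau(1-\alpha)^{k-\ell}$, where $\ell$ is the least integer giving $\sigma_0\ge R/\lambda$. Let $K\ge\ell$ be the least index with $\sigma_K^2\le\tau_{\min}$.
> 3. Set $y_\ell=y$. For $k=\ell-1,\dots,0$, draw $y_k\sim\mathcal N(y_{k+1},\alpha\sigma_k^2\mathrm{Id})$.
> 4. Set $s_0=(y_0,o_0)$ with $o_0\sim\mathcal N(0,\sigma_0^2\mathrm{Id}_d)$. For $0\le k<K$, compute
> $$n_k=\begin{cases}y_{k+1}-(1-\alpha)y_k-\alpha G^A_{\sigma_k}(y_k),&k<\ell,\\ \sqrt\alpha\,\sigma_{k+1}\xi_k,&k\ge\ell,\end{cases}$$
> $$s_{k+1}=(1-\alpha)s_k+\alpha G^{A_\lambda}_{\sigma_k}(s_k)+\big(n_k,\ \sqrt\alpha\,\sigma_{k+1}\xi_k'\big).$$
> 5. Return $\hat X$, the last $d$ coordinates of $s_K$ divided by $\sqrt\lambda$.
>
> Every draw and every call of the inner loop uses fresh randomness.

The vectors $n_k$ approximate the noise that a diffusion model for $AX$ would have used to generate $y$. We feed this noise to a diffusion model for $A_\lambda X=(AX,\sqrt\lambda X)$. Since the noise has the right law, the output is a realistic image. Since $A_\lambda X$ is close to $(AX,0)$, the two models react to the noise in nearly the same way, and the output is consistent with $y$.

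## 3 Related works

**Link with previous methods.**

- **Annealed MAP estimation.** Pesme et al. (2025) and Lagier et al. (2026) target the MAP for smooth log-concave priors and exact denoisers. ANT reuses the annealing, renoising and Tikhonov term of GAMMA, but it has a different target. The MAP has long been criticized as an estimator (Nikolova, 2007; Gribonval, 2011), and Vert et al. (2026) observe that it produces cartoon-like images.
- **Nonconvex PnP.** Hurault (2026) and Park et al. (2026) allow more general priors than we do. Their conclusions concern stationary points.
- **Posterior sampling.** The closest result is due to Xun et al. (2025). For smooth, strongly log-concave priors, they sample the posterior in total variation. Their cost is polynomial in $d$, $m$, the condition number and the signal-to-noise ratio, and their score error must be inverse polynomial in $d$. Their metric is stronger than ours, and they do not constrain the Lipschitz constant of the learned score. Step 3 of ANT also appears in their algorithm. Other guarantees include Laumont et al. (2022), Bruna and Han (2024) and Xu and Chi (2024). To our knowledge, no earlier bound is both polylogarithmic in the dimension and free of conditioning. For unrestricted priors, posterior sampling is cryptographically hard (Gupta et al., 2024).

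**Transport perspective.** Several ingredients are borrowed. Completing $B$ into an isometry is the missing-data device of Figueiredo and Nowak (2003) and Marnissi et al. (2018). Extracting the noise of one diffusion model to drive another is used in image editing (Wu and De la Torre, 2023; Huberman-Spiegelglas et al., 2024). Conditioning by sending the weight of some coordinates to zero goes back to Carlier et al. (2010). Coupling log-concave localization processes through shared noise is central in Klartag and Lehec (2025). Finally, Theorem 4 starts from a property known as multiaccuracy (Hébert-Johnson et al., 2018).

## 4 Performance Results

### 4.1 Assumptions on the problem

**H1.** $\mathbb EX=0$, $\ \mathbb E|X|^4\le R^4$, $\ \|A\|_{\rm op}\le\frac12$ and $0\le\tau\le R^2$.

**H2.** For every $\sigma>0$, the denoiser $D_\sigma$ is 1-Lipschitz and
$$\|(D_\sigma-\mathrm{MMSE}_\sigma)(X+\sigma\xi)\|\le\delta R .$$

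**Discussion on the assumptions.** The bound on $A$ is a normalization. The bound on $\tau$ asks that the noise in one measurement not exceed the energy of the whole image. By orthogonality, $\delta^2R^2$ bounds the excess training loss of $D_\sigma$. Thus $\delta$ is a relative accuracy, required only on the training distribution. Non-expansiveness is a classical PnP hypothesis, which can be imposed during training (Pesquet et al., 2021).

Every log-concave prior is covered, even without a density. Indeed, $p*\mathcal N(0,\sigma^2\mathrm{Id})$ is then log-concave by Prékopa's theorem. By Tweedie's formula, the Jacobian $\mathrm{Cov}(X\mid z)/\sigma^2$ of $\mathrm{MMSE}_\sigma$ lies between $0$ and $\mathrm{Id}$. So H2 holds with $\delta=0$. By Borell's lemma, $R$ can be taken to be a universal multiple of $\|X\|$. The proofs use only H1 and H2.

### 4.2 On the inner loop

**Proposition 1 (Denoising a linear image).** *Assume H1 and H2 with $\delta\le\lambda^2$. Let $\|B\|_{\rm op}\le1$ and $\sigma>0$.*

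*(i) For every value of its internal randomness, $G^B_\sigma$ is 1-Lipschitz.*

*(ii) For $V=BX+\sigma\xi$,*
$$\big\|\mathbb E[G_\sigma^B(V)\mid V]-\mathbb E[BX\mid V]\big\|\le3\lambda R,\qquad \|G^B_\sigma(V)\|\le3R .$$

The proof is in Appendix B. The inner chain need not mix: directions in which it moves slowly are those that $B$ barely sees.

### 4.3 Performance of the method

Put $\eta_\lambda=50J_\lambda\sqrt\lambda$.

**Theorem 2 (Joint law).** *Assume H1 and H2 with $\delta\le\lambda^2$. ANT makes at most $2J_\lambda\lambda^{-6}$ denoiser calls and has the following properties.*

*(i)* $W_2\big(\mathrm{law}(\hat X,y),\mathrm{law}(X,y)\big)\le\eta_\lambda R$.

*(ii) If $\tau\ge\tau_{\min}$, one can couple $(\hat X,y)$ with $\tilde X\sim p$ so that $\|\hat X-\tilde X\|\le\eta_\lambda R$ and*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\tilde X\mid y)\,\big\|\,p(\cdot\mid y)\big)\le\eta_\lambda R^2/\tau .$$

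*(iii) For every value of the internal randomness, $y\mapsto\hat X$ is $3J_\lambda/\sqrt\lambda$-Lipschitz.*

With $L=\log((m+d)/\eta)$, accuracy $\eta\in(0,1)$ therefore costs $O(\eta^{-12}L^{13})$ calls and tolerates $\delta$ of order $(\eta/L)^4$. For images with bounded pixels, $R^2=O(d)$. Then (i) is a per-pixel error $O(\eta)$, and (ii) gives $O(\eta/\tau)$ nats per pixel.

**Sketch of proof.** The full proof is in Appendix C. We construct an exact reverse diffusion for $A_\lambda X$ that shares its Gaussian noise with the path $(y_k)$. By Proposition 1, the iterates $s_k$ stay within $O(\lambda J_\lambda R)$ of it. An information inequality shows that the ideal denoisers of $A_\lambda X$ and $(AX,0)$ differ by $O(\sqrt\lambda R)$, on average over the noise levels. Hence the first block of $s_\ell$ is close to $y$.

**Corollary 3.** *Under the same assumptions, for every $\Gamma\ge0$,*
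$$\|\hat X-X\|\le2\sqrt{\mathcal R_\Gamma}+(1+\Gamma)\eta_\lambda R .$$

Averaging removes the factor 2. Closeness of joint laws does not control $\mathbb E[\hat X\mid y]$, so we average runs with different parameters.

**Theorem 4 (Mean squared error).** *Let $n\ge1$, $\Gamma\ge1$ and $\epsilon\in(0,1)$. Let $M$ be an integer such that*
$$\sqrt M\ge10^3\,\Gamma J^2/\epsilon,\qquad J:=J_{M^{-n}} .$$
*Assume H1 and H2 with $\delta\le M^{-2n}$. Let $\hat X_1,\dots,\hat X_n$ be runs of ANT on $y$, with independent randomness and $\lambda_j=M^{-j}$. Set*
$$\bar X=\sum_{j=1}^n\Big(\sin\frac{\pi j}{2n}-\sin\frac{\pi(j-1)}{2n}\Big)\hat X_j .$$
*Then $\bar X$ uses at most $M^{7n}$ denoiser calls, and*
$$\|\bar X-X\|^2\le\Big(1+\frac5n\Big)\mathcal R_\Gamma+\epsilon R^2 .$$

Since $J=1+\log(m+d)+4n\log M$, one can take $M$ polynomial in $n$, $\Gamma$, $1/\epsilon$ and $\log(m+d)$. For fixed $n$, the cost is thus polynomial in the last three quantities. When the posterior mean is $\Gamma$-Lipschitz, $\mathcal R_\Gamma$ is the Bayes risk. For comparison, the average of $n$ exact posterior samples has $1+1/n$ times the Bayes risk.

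**Sketch of proof.** The full proof is in Appendix D. By Theorem 2(i), the error of a run is nearly orthogonal to Lipschitz functions of $y$. By (iii), this includes all earlier runs. With the chosen weights, the remaining correlations cancel exactly.

## 5 Lower Bounds

The proofs for this section are in Appendix E. The first result concerns the setting of Lagier et al. (2026), in which GAMMA converges to the MAP.

**Proposition 5 (The MAP can fail).** *There is $\beta>0$ with the following property. For every $d$, there is a positive log-concave density on $\mathbb R^d$, with $\nabla^3\log p$ bounded, $\mathbb EX=0$ and $\|X\|^2\le2$, such that for $\tau=1$ and every $A$ with $\|A\|_{\rm op}\le\frac12$,*
$$\|\hat x_{\rm MAP}-X\|\ge\tfrac45(\beta\sqrt d-3).$$

In the next two statements, algorithms may be randomized and adaptive. They know $A$, $\tau$, $R$ and the family of priors. They learn which member is the true prior only through $y$ and the denoisers.

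**Proposition 6 (Annealing is necessary).** *Let $\delta\in(0,\frac12]$, $b=\lceil3/\delta^2\rceil$ and $n\ge1$. There are a dimension $d\le b^{3n}$, a noiseless inpainting problem, and a family of Gaussian priors with linear denoisers, all satisfying H1, H2 and $\mathcal R_3=0$, with the following property. Any algorithm using at most $n/2$ distinct noise levels has mean squared error at least $R^2/16$ on some member, whatever its number of calls.*

Thus $\Omega(\log d/\log(1/\delta))$ noise levels are needed, while ANT solves these problems with polylogarithmically many calls when $\delta$ is a suitable inverse power of $\log d$.

**Proposition 7 (Stability is necessary).** *For $\delta\in(0,1]$, there are two Gaussian problems with the same operator and the same denoisers, satisfying H1, H2 and $\mathcal R_{3/\delta}=0$, such that every algorithm has mean squared error at least $R^2/4$ on one of them.*

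## 6 Conclusion

For log-concave priors, annealed denoisers compete with every stable task-specific method on every linear inverse problem. Their cost is polylogarithmic in the dimension and independent of conditioning.

The results have limits. They concern ANT rather than GAMMA, and they hold on average over $y$. The constants and exponents are far too large for practical use, and we report no experiments. Strongly multimodal priors need not satisfy H2 with a small $\delta$. We also do not know whether the cost in Theorem 4 can be made polynomial in $n$.

## Appendix A. Preliminary results

We use two classical facts. For a square-integrable vector $S$, let
$$\mathsf m_S(t)=\big\|S-\mathbb E[S\mid S+t^{-1/2}\xi]\big\|^2 .$$
This function is non-increasing, and (Guo et al., 2005)
$$I(S;S+t^{-1/2}\xi)=\frac12\int_0^t\mathsf m_S(u)\,du.\tag{1}$$
For $\gamma=\mathcal N(0,\sigma^2\mathrm{Id})$ and any law $\nu$ (Talagrand, 1996),
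$$W_2^2(\nu,\gamma)\le2\sigma^2\,\mathrm{KL}(\nu\|\gamma).\tag{2}$$

**Lemma 8.** *(a) If non-negative numbers satisfy $u_{k+1}^2\le(u_k+b_k)^2+c^2$, then*
$$u_n\le\sqrt{u_0^2+nc^2}+\sum_{k<n}b_k .$$

*(b) Let $(\Delta_k)$ be adapted to a filtration $(\mathcal F_k)$, with*
$$\Delta_{k+1}=(1-\alpha)\Delta_k+\alpha H_k+\alpha r_k .$$
*Suppose that $|H_k|\le|\Delta_k|$, $\|r_k\|\le c$ and $\|\mathbb E[r_k\mid\mathcal F_k]\|\le b_k$. Then*
$$\|\Delta_n\|\le\|\Delta_0\|+\alpha\sum_{k<n}b_k+(\alpha\sqrt n+\alpha^2n)c .$$

*Proof.* Part (a) follows by induction from $\sqrt{(u+b)^2+c^2}\le\sqrt{u^2+c^2}+b$.

For (b), the vector $r_k-\mathbb E[r_k\mid\mathcal F_k]$ has norm at most $c$ and is orthogonal to all $\mathcal F_k$-measurable vectors. Its only cross term is the one with $H_k$. Hence
$$\|\Delta_{k+1}\|^2\le(\|\Delta_k\|+\alpha b_k)^2+2\alpha^2c\|\Delta_k\|+\alpha^2c^2\le(\|\Delta_k\|+\alpha b_k+\alpha^2c)^2+\alpha^2c^2 .$$
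Now apply (a). ∎

**Lemma 9.** *If $\mathbb ES=0$ and $\mathbb E|S|^4\le R^4$, then $W_2(\mathrm{law}(S+\sigma\xi),\mathrm{law}(\sigma\xi))\le R^2/\sigma$.*

*Proof.* Let $\mu(z)=\mathbb E[S\mid S+\sigma\xi=z]$ and $a=\|\mu(S+\sigma\xi)\|$. Let $\phi_s$ be the density of $\mathcal N(s,\sigma^2\mathrm{Id})$, and put $\bar\mu(s)=\int\mu\phi_s$ and $\rho(s)^2=\int|\mu|^2\phi_s$. We have
$$\int(\sqrt{\phi_s}-\sqrt{\phi_{s'}})^2=2\big(1-e^{-|s-s'|^2/8\sigma^2}\big)\le\frac{|s-s'|^2}{4\sigma^2}.$$
Cauchy–Schwarz therefore gives $|\bar\mu(s)-\bar\mu(s')|\le(\rho(s)+\rho(s'))|s-s'|/2\sigma$. For an independent copy $S'$ of $S$,
$$a^2=\mathbb E\langle S,\bar\mu(S)-\bar\mu(S')\rangle\le\frac a\sigma\big(\mathbb E|S|^2|S-S'|^2\big)^{1/2}\le\frac{\sqrt2R^2a}{\sigma}.$$
This holds at every noise level, so $\|S\|^2-\mathsf m_S(u)\le2R^4u$ for all $u>0$. With $t=\sigma^{-2}$, (1) gives
$$\mathrm{KL}\big(\mathrm{law}(S+\sigma\xi)\,\|\,\mathrm{law}(\sigma\xi)\big)=\tfrac t2\|S\|^2-I(S;S+\sigma\xi)\le\tfrac12R^4t^2 .$$
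Conclude with (2). ∎

Write $p^B_\sigma(\cdot\mid v)$ for the law of $X$ given $BX+\sigma\xi=v$.

**Lemma 10.** *Let $P_k=BX+\mathsf W_{\sigma_k^2}$, where $\mathsf W$ is an independent Brownian motion and $\sigma_{k+1}^2=(1-\alpha)\sigma_k^2$. Given $P_0,\dots,P_k$, the vector $X$ has law $p^B_{\sigma_k}(\cdot\mid P_k)$, and $P_{k+1}$ has the law of*
$$(1-\alpha)P_k+\alpha BX'+\sqrt\alpha\,\sigma_{k+1}\xi,$$
*where $X'\sim p^B_{\sigma_k}(\cdot\mid P_k)$ and $\xi$ are independent.*

*Proof.* The differences $P_j-P_k$ for $j<k$ are independent of $(X,P_k,P_{k+1})$. Given $X$ and $P_k$, the Brownian bridge formula shows that $\mathsf W_{\sigma_{k+1}^2}$ is Gaussian, with mean $(1-\alpha)(P_k-BX)$ and covariance $\alpha\sigma_{k+1}^2\mathrm{Id}$. ∎

## Appendix B. Proof of Proposition 1

Put $w_i=Cx_i+\sigma\zeta_i$ and $\kappa=\sqrt{2\alpha-\alpha^2}$. The inner loop reads
$$z_i=B^\top v+Cw_i,\qquad w_{i+1}=(1-\alpha)w_i+\alpha CD_\sigma(z_i)+\sigma\kappa g_i .$$
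The map $x\mapsto(Bx,Cx)$ is an isometry, so its adjoint is 1-Lipschitz. For
$$h=D_\sigma(B^\top v+Cw)-D_\sigma(B^\top v'+Cw'),$$
we thus have $|Bh|^2+|Ch|^2\le|v-v'|^2+|w-w'|^2$. By convexity of the squared norm,
$$|(1-\alpha)(w-w')+\alpha Ch|^2\le|w-w'|^2+\alpha\big(|v-v'|^2-|Bh|^2\big).\tag{3}$$

**(i)** Run the loop on $v$ and $v'$ with the same randomness, so that $w_0=w_0'$. Summing (3) over the iterations gives $\sum_{i<N}|Bh_i|^2\le N|v-v'|^2$. Jensen's inequality concludes.

**(ii)** We compare the loop with an exactly stationary chain. Let $W_0=CX+\sigma\zeta_0$. Given the past, set $Z_i=B^\top V+CW_i$, draw $X_i\sim p^{\mathrm{Id}}_\sigma(\cdot\mid Z_i)$ independently of $g_i$, and set
$$W_{i+1}=(1-\alpha)W_i+\alpha CX_i+\sigma\kappa g_i .$$

Since $B^\top B+C^2=\mathrm{Id}$, the vector $Z_0-X$ is $\mathcal N(0,\sigma^2\mathrm{Id})$ and independent of $X$. For the same reason, the law of $X$ given $(V,W_0)$ is $p^{\mathrm{Id}}_\sigma(\cdot\mid Z_0)$.

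Suppose that $(V,W_i)$ has the law of $(V,W_0)$. Then $(X_i,V,W_i)$ has the law of $(X,V,W_0)$. Hence
$$W_{i+1}-CX_i=(1-\alpha)(W_i-CX_i)+\sigma\kappa g_i$$
is $\mathcal N(0,\sigma^2\mathrm{Id})$ and independent of $(X_i,V)$. By induction, $(V,W_i)$ has the law of $(V,W_0)$ for every $i$.

Let $\Delta_i=w_i-W_i$ and $h_i=D_\sigma(z_i)-D_\sigma(Z_i)$. Then $\Delta_0=-CX$ and
$$\Delta_{i+1}=\big[(1-\alpha)\Delta_i+\alpha Ch_i\big]+\alpha C(D_\sigma-\mathrm{MMSE}_\sigma)(Z_i)+\alpha C\big(\mathrm{MMSE}_\sigma(Z_i)-X_i\big).$$
By (3), the bracket has squared norm at most $\|\Delta_i\|^2-\alpha\|Bh_i\|^2$. The second term has norm at most $\alpha\delta R$. The third is centered given the past and has norm at most $\alpha R$. Therefore
$$u_i^2:=\|\Delta_i\|^2+\alpha\sum_{j<i}\|Bh_j\|^2$$
satisfies $u_{i+1}^2\le(u_i+\alpha\delta R)^2+\alpha^2R^2$.

Since $N\alpha^2=1$ and $N\alpha\delta\le1$, Lemma 8(a) gives $u_N\le(\sqrt2+1)R$. It follows that
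$$\Big\|G^B_\sigma(V)-\frac1N\sum_{i<N}B\,\mathrm{MMSE}_\sigma(Z_i)\Big\|\le\frac{u_N}{\sqrt{\alpha N}}+\delta R\le3\lambda R .$$
By stationarity, each $B\,\mathrm{MMSE}_\sigma(Z_i)$ has norm at most $R$, and its conditional mean given $V$ is $\mathbb E[BX\mid V]$. Both claims follow. ∎

## Appendix C. Proof of Theorem 2

Write $J=J_\lambda$, $B=A_\lambda$, $G_k=G^B_{\sigma_k}$ and $G^0_k=G^A_{\sigma_k}$. Note that $J\ge4$ and $\|B\|_{\rm op}\le1$. By minimality of $\ell$ and $K$, we have $(1-\alpha)^{-(K-2)}\le(m+d)/\lambda^4$. Hence
$$\alpha K\le J,\qquad\alpha\sqrt K+\alpha^2K\le\lambda J,\qquad\log(\sigma_0^2/\sigma_\ell^2)\le J.\tag{4}$$
The number of calls is at most $2KN\le2J\lambda^{-6}$.

For (iii), fix the randomness and shift $y$ by $v$. Every $y_k$ shifts by $v$, so $n_k$ changes by at most $2\alpha|v|$. By Proposition 1(i), $s_K$ changes by at most $(1+2\alpha K)|v|\le3J|v|$. This proves (iii).

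For (i) and (ii), assume first that $\tau\ge\tau_{\min}$.

### C.1 A coupling

Apply Lemma 9 to $(AX,0)$ and to $BX$. It lets us couple $s_0=(y_0,o_0)$ with a vector $P_0$ distributed as $BX+\sigma_0\xi$, so that
$$\|s_0-P_0\|\le2R^2/\sigma_0\le2\lambda R .$$
Let $\mathcal F_k$ be generated by $(s_0,P_0)$ and by all draws made before step $k$. Given $\mathcal F_k$, draw independently:

- $\tilde X_k\sim p^B_{\sigma_k}(\cdot\mid P_k)$;
- $X_k\sim p^A_{\sigma_k}(\cdot\mid y_k)$, if $k<\ell$;
- $\xi_k$, $\xi'_k$ and the randomness of $G_k$ and $G_k^0$.

Then set
$$\begin{aligned}P_{k+1}&=(1-\alpha)P_k+\alpha B\tilde X_k+\sqrt\alpha\,\sigma_{k+1}(\xi_k,\xi_k'),\\ y_{k+1}&=(1-\alpha)y_k+\alpha AX_k+\sqrt\alpha\,\sigma_{k+1}\xi_k\qquad(k<\ell),\end{aligned}$$
and compute $s_{k+1}$ as in ANT.

By Lemma 10, $(y_0,\dots,y_\ell)$ has the same law as in the algorithm. It is independent of the other inputs of ANT, namely $o_0$, all the $\xi_k'$, the $\xi_k$ with $k\ge\ell$, and the randomness of the inner loops. So, with $y=y_\ell$, the pair $(\hat X,y)$ has the correct law.

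Finally, draw $\tilde X\sim p^B_{\sigma_K}(\cdot\mid P_K)$, and let $\tilde y$ be the first $m$ coordinates of $P_\ell$. By Lemma 10, $(\tilde X,(P_k)_k)$ has the law of $(X,(BX+\mathsf W_{\sigma_k^2})_k)$. In particular, $(\tilde X,\tilde y)$ has the law of the true pair $(X,y)$.

### C.2 The iterates follow the exact diffusion

Let $\Delta_k=s_k-P_k$. The Gaussian terms cancel, and $\Delta_k$ satisfies the recursion of Lemma 8(b) with
$$H_k=G_k(s_k)-G_k(P_k),\qquad r_k=G_k(P_k)-B\tilde X_k+\mathbf 1_{k<\ell}\big(AX_k-G^0_k(y_k),\,0\big).$$
Proposition 1 gives $|H_k|\le|\Delta_k|$, $\|r_k\|\le8R$ and $\|\mathbb E[r_k\mid\mathcal F_k]\|\le6\lambda R$. By (4), for all $k\le K$,
$$\|s_k-P_k\|\le2\lambda R+6\lambda JR+8\lambda JR\le15\lambda JR.\tag{5}$$

### C.3 The two ideal denoisers are close

For $t>0$, let $V=BX+t^{-1/2}\xi$, and let $V'$ be its first $m$ coordinates. Define
$$\psi(t)=\big\|\mathbb E[BX\mid V]-\big(\mathbb E[AX\mid V'],0\big)\big\|^2 .$$
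By the tower property,
$$\psi(t)=\|\mathbb E[BX\mid V]\|^2-\|\mathbb E[AX\mid V']\|^2=\lambda\|X\|^2+\mathsf m_{AX}(t)-\mathsf m_{BX}(t).$$
Since $I(X;V')\le I(X;V)$, identity (1) gives
$$\int_0^t\psi(u)\,du\le\lambda R^2t .$$
Put $t_k=\sigma_k^{-2}$. An integration by parts and (4) yield
$$\int_{t_0}^{t_\ell}\psi(t)\,\frac{dt}t\le\lambda R^2(1+J).$$
Both $\mathsf m_{AX}$ and $\mathsf m_{BX}$ are non-increasing. So, for $t\in[t_k,t_{k+1}]$,
$$\psi(t_k)\le\psi(t)+\mathsf m_{AX}(t_k)-\mathsf m_{AX}(t_{k+1}).$$
Since $\log(t_{k+1}/t_k)\ge\alpha$ and $\psi\ge0$, summation gives
$$\alpha\sum_{k<\ell}\psi(t_k)\le\lambda R^2(1+J)+\alpha R^2\le2\lambda JR^2 .$$
By Cauchy–Schwarz and $\alpha\ell\le J$,
$$\alpha\sum_{k<\ell}\sqrt{\psi(t_k)}\le2J\sqrt\lambda\,R.\tag{6}$$

### C.4 The iterates follow the measurement

Let $o_{k+1}=(1-\alpha)o_k+\sqrt\alpha\,\sigma_{k+1}\xi_k'$ and $Q_k=(y_k,o_k)$. Then $o_k\sim\mathcal N(0,\sigma_k^2\mathrm{Id})$, independently of $y_k$.

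The difference $e_k=s_k-Q_k$ starts at $e_0=0$. For $k<\ell$, it satisfies the recursion of Lemma 8(b) with
$$H_k=G_k(s_k)-G_k(Q_k),\qquad r_k=G_k(Q_k)-\big(G_k^0(y_k),0\big).$$

The norms of $r_k$ and of $\mathbb E[r_k\mid\mathcal F_k]$ depend only on the law of $Q_k$. This is the law of $V-(0,\sqrt\lambda X)$, with $V$ as in C.3 and $t=t_k$. By Proposition 1(i), replacing $G_k(Q_k)$ by $G_k(V)$ costs at most $\sqrt\lambda R$. Proposition 1(ii), applied to $B$ and to $A$, then gives
$$\|r_k\|\le7R,\qquad\|\mathbb E[r_k\mid\mathcal F_k]\|\le\sqrt\lambda R+6\lambda R+\sqrt{\psi(t_k)} .$$
Lemma 8(b), (4) and (6) yield
$$\|s_\ell-Q_\ell\|\le(7+2+7)J\sqrt\lambda\,R=16J\sqrt\lambda\,R.\tag{7}$$

### C.5 Conclusion

By (5) and (7), $\|y-\tilde y\|\le31J\sqrt\lambda R$.

The last $d$ coordinates of $P_K$ differ from $\sqrt\lambda\tilde X$ by a vector of norm $\sigma_K\sqrt d\le\lambda R$. So (5) gives
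$$\|\hat X-\tilde X\|\le\lambda^{-1/2}(15\lambda JR+\lambda R)\le16J\sqrt\lambda R .$$
The distance in (i) is thus at most $47J\sqrt\lambda R$.

If $\tau<\tau_{\min}$, Step 1 of ANT moves the measurement by at most $\sqrt{m\tau_{\min}}\le\lambda R$ in each of the two joint laws. This adds at most $2\lambda R$, and (i) follows.

For (ii), the expected divergence is the relative entropy of the law of $(\tilde X,y)$ with respect to that of $(\tilde X,\tilde y)$. The two pairs have the same marginals, and the second has a Gaussian likelihood. Expanding this likelihood shows that the relative entropy equals
$$I(\tilde X;y)-I(\tilde X;\tilde y)+\frac1\tau\,\mathbb E\langle\tilde y-y,A\tilde X\rangle .$$
Given $P_\ell$, the vector $\tilde X$ is independent of $\mathcal F_\ell$, hence of $y$. Given $\tilde X$, the two blocks of $P_\ell$ are independent. Using (1) for the second block,
$$I(\tilde X;y)\le I(\tilde X;P_\ell)\le I(\tilde X;\tilde y)+\frac{\lambda R^2}{2\tau}.$$
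The relative entropy is therefore at most $(\lambda+31J\sqrt\lambda)R^2/2\tau\le\eta_\lambda R^2/\tau$. ∎

## Appendix D. Proofs of Corollary 3 and Theorem 4

Let $\varphi$ be $L$-Lipschitz. An optimal coupling in Theorem 2(i) gives
$$\|\hat X-\varphi(y)\|\le\|X-\varphi(y)\|+(1+L)\eta_\lambda R,\tag{8}$$
$$\big|\mathbb E\langle\hat X-X,\varphi(y)\rangle\big|\le\eta_\lambda R\,\big(\|\varphi(y)\|+LR\big).\tag{9}$$
Corollary 3 follows from (8) and the triangle inequality.

For Theorem 4, the number of calls is at most $2nJM^{6n}\le M^{7n}$, because $2n\le J$ and $J^2\le M$.

Fix a $\Gamma$-Lipschitz map $\Phi$. Put $U=X-\Phi(y)$ and $U_j=\hat X_j-\Phi(y)$. Since the zero map is admissible, we may assume that $\|U\|\le R$. Define
$$a_j=\mathbb E\langle U,U_j\rangle,\qquad\rho_{ij}=\rho_{ji}=\mathbb E\langle U_j-U,U_i\rangle\quad(i\le j).$$
Then
$$\mathbb E\langle U_i,U_j\rangle=a_{\min(i,j)}+\rho_{ij},\qquad\mathbb E\langle U_i-U,U_j-U\rangle=\|U\|^2-a_{\max(i,j)}+\rho_{ij}.$$

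**An identity.** Let $\theta_j=\pi j/2n$, and put
$$w_j=\sin\theta_j-\sin\theta_{j-1},\qquad c_j=\cos\theta_{j-1}-\cos\theta_j .$$
Both families are non-negative and sum to one, and $w_j^2+c_j^2\le(\pi/2n)^2$. Moreover,
$$\sum_{i,j}w_iw_ja_{\max(i,j)}=\sum_ja_j(\sin^2\theta_j-\sin^2\theta_{j-1})=\sum_ja_j(\cos^2\theta_{j-1}-\cos^2\theta_j)=\sum_{i,j}c_ic_ja_{\min(i,j)}.$$
The $a_j$ therefore cancel in the following sum:
$$\|\bar X-X\|^2+\Big\|\sum_jc_jU_j\Big\|^2=\|U\|^2+\sum_{i,j}(w_iw_j+c_ic_j)\rho_{ij}.\tag{10}$$

**Diagonal terms.** We have $\eta_{\lambda_j}\le50JM^{-j/2}$. So (8) and the choice of $M$ give $\|U_j\|\le\|U\|+\epsilon R/40$. Hence
$$\rho_{jj}\le2(\|U\|+\epsilon R/40)^2\le2\|U\|^2+\epsilon R^2/9 .$$

**Off-diagonal terms.** Let $i<j$, and let $\varphi(y)$ be the mean of $U_i$ over the randomness of run $i$. This randomness is independent of $(X,y,\hat X_j)$, so
$$\rho_{ij}=\mathbb E\langle\hat X_j-X,\varphi(y)\rangle .$$
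We have $\|\varphi(y)\|\le\|U_i\|\le2R$. By Theorem 2(iii), $\varphi$ is $(\Gamma+3JM^{i/2})$-Lipschitz. By (9),
$$|\rho_{ij}|\le50JM^{-j/2}\cdot5\Gamma JM^{i/2}R^2\le\epsilon R^2/4 .$$

Inserting both bounds in (10),
$$\|\bar X-X\|^2\le\Big(1+\frac{\pi^2}{2n}\Big)\|U\|^2+\Big(\frac{\pi^2}{36}+\frac12\Big)\epsilon R^2 .$$
Taking the infimum over $\Phi$ completes the proof. ∎

## Appendix E. Proofs of the lower bounds

### E.1 Proof of Proposition 5

Let $S_1,\dots,S_d$ be independent, with density proportional to $e^{-v}$, where
$$v(s)=s^2+s-\sin s .$$
Then $v''\ge1$, $|v'''|\le1$ and $v'(0)=0$. From $\mathbb Ev'(S_1)=0$ we get
$$\beta:=-\mathbb ES_1=\tfrac12\mathbb E(1-\cos S_1)>0 .$$
Integration by parts gives $1=\mathrm{Cov}(S_1,v'(S_1))\ge\mathrm{Var}(S_1)$.

Let $\Pi$ be the orthogonal projection onto constant vectors, and put
$$T=\Pi+d^{-1/2}(\mathrm{Id}-\Pi),\qquad X=TS+\beta\mathbf 1 .$$
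We have $\|T\|_{\rm op}=1$ and $\|T\|_F^2\le2$, so the law of $X$ has the stated properties.

Write the MAP as $\hat x=T\hat s+\beta\mathbf 1$. Its optimality condition is $(v'(\hat s_i))_i=TA^\top(y-A\hat x)$. Since $|v'(s)|\ge|s|$,
$$|\hat x-\beta\mathbf 1|\le|\hat s|\le\tfrac14|X-\hat x|+|TA^\top\varepsilon| .$$
As $\|TA^\top\varepsilon\|\le1$, we conclude that
$$\beta\sqrt d\le\|X\|+\|X-\hat x\|+\|\hat x-\beta\mathbf 1\|\le3+\tfrac54\|X-\hat x\|.\qquad∎$$

### E.2 Proof of Proposition 6

For $1\le j\le n$, let $s_j=b^{-j}$, and let $a_j\sim\mathcal N(0,s_j^2\mathrm{Id})$ be independent vectors of dimension $b^{2j}$. For $\omega\in\{\pm1\}^n$, put
$$X=(a_j,\omega_ja_j)_{j\le n},\qquad y=(a_j/2)_{j\le n}.$$
Then $d\le b^{3n}$ and $\|X\|^2=2n$. Since $\mathbb E|X|^4\le3\|X\|^4$, we may take $R^2=4n$. The vector $X$ is a 3-Lipschitz function of $y$, so $\mathcal R_3=0$.

On block $j$, let $D_\sigma$ be

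- the identity if $\sigma\le\delta s_j$;
- zero if $\sigma\ge2s_j/\delta$;
- the MMSE denoiser otherwise.

For each pair of coordinates, the excess loss is at most $2\sigma^2$ in the first case and $4s_j^4/\sigma^2$ in the second. Both are at most $2\delta^2s_j^2$, so H2 holds.

The intervals $(\delta s_j,2s_j/\delta)$ are disjoint, so each $D_\sigma$ depends on at most one sign. Draw $\omega$ uniformly, and reveal that sign to the algorithm whenever it uses the level $\sigma$. At least $n/2$ signs remain hidden.

Given $y$, the randomness of the algorithm and the revealed signs, the output is fixed and the hidden signs are uniform. Each hidden block thus contributes at least $|a_j|^2$ to the conditional error. Since $b\ge12$,
$$\sum_j\mathbb E\big||a_j|^2-1\big|\le\sqrt2\sum_{j\ge1}b^{-j}\le\tfrac14 .$$
The mean squared error, averaged over $\omega$, is therefore at least $n/2-1/4\ge R^2/16$. ∎

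### E.3 Proof of Proposition 7

For $\omega=\pm1$ and $g\sim\mathcal N(0,1)$, take
$$X=(\omega\delta g,\ g),\qquad y=\omega\delta g/2,\qquad R=2,\qquad D_\sigma(z)=\Big(0,\frac{z_2}{1+\sigma^2}\Big).$$
For both signs, the excess loss of $D_\sigma$ is
$$\delta^2+\frac{\sigma^2}{1+\sigma^2}-\frac{(1+\delta^2)\sigma^2}{1+\delta^2+\sigma^2}\le\delta^2 ,$$
so H2 holds. The vector $X$ is a $3/\delta$-Lipschitz function of $y$.

Neither the denoisers nor the law of $y$ depend on $\omega$, whereas $X_2=2\omega y/\delta$. Averaged over $\omega$, any algorithm thus has mean squared error at least $\mathbb E(2y/\delta)^2=1=R^2/4$. ∎
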